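# On the number of modes of $t$ mixtures with distinct degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $K$ univariate $t$ densities with common degrees of freedom is known to have at most $K$ modes. We show that this fails as soon as two different finite degrees of freedom are allowed, however close they are. With free locations and scales, such mixtures can have $(3/2-o(1))K$ modes as $K\to\infty$. If the degrees of freedom range over an interval, however short, they can have $(2-o(1))K$ modes. For degrees of freedom $\nu$ and $\nu+2$, with equally many components of each kind, the constant $3/2$ is exact. The same statements hold in any dimension for mixtures with proportional dispersion matrices and collinear centres.

*Key words:* finite mixtures, number of modes, $t$ distribution, characteristic function, conformal mapping

## 1 Introduction

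In model-based clustering, the components of a finite mixture are read as subpopulations. Components from the $t$ family are a standard choice for data with outliers, and their degrees of freedom may be either shared or estimated separately, see McLachlan and Peel (2000). This reading is in doubt if the density has more modes than components.

Such an excess is usually regarded as a multivariate effect. For normal mixtures it was analysed by Ray and Lindsay (2005), Ray and Ren (2012) and Améndola et al. (2020), while on the line $K$ normal components have at most $K$ modes (Carreira-Perpiñán and Williams 2003). Alexandrovich, Holzmann and Ray (2013) carried the ridgeline method over to elliptical components with distinct generators. They obtained mode bounds for two $t$ components with possibly different degrees of freedom.

For $K$ univariate $t$ components, the case of common degrees of freedom was settled recently in the language of point charges. Proving a conjecture of Gabrielov, Novikov and Shapiro (2007), Duan (2026) and Oliveira (2026) showed that for $\alpha>0$, real $c_j,\mu_j$ and $b_j>0$, a nonconstant function

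$$\sum_{j=1}^K c_j\big((x-\mu_j)^2+b_j^2\big)^{-\alpha}\tag{1}$$

has at most $2K-1$ real critical points. Hence such $t$ mixtures have at most $K$ modes. For sums with distinct exponents, Binyamini et al. (2026) give upper bounds on the number of real zeros. Many modes can be produced with specially constructed component densities (Polyanskiy and Wu 2020), but we know of no earlier univariate $t$ mixture with more modes than components.

Here we show that the bound $K$ characterizes common degrees of freedom among univariate $t$ mixture models. Any two distinct finite values allow $(3/2-o(1))K$ modes, and any interval of values allows $(2-o(1))K$. The constants do not depend on how close the values are, although the $o(1)$ terms do. For $K_1$ components with $\nu$ and $K_2\le K_1$ components with $\nu+2$ degrees of freedom, we determine the maximal number of modes to be $K_1+2K_2-o(K_2)$ as $K_2\to\infty$. We do not have matching upper bounds in the other cases.

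Section 2 reduces the construction of modes to a local cancellation problem, for a class of elliptical densities which includes the $t$ family. Section 3 solves the local problem and gives the results for $t$ mixtures. Illustrations and statistical consequences follow in Section 4.

## 2 Cancellation theory for general elliptical distributions

Let $I\subset\mathbb R$ be a finite set or a compact interval. For $\gamma\in I$, let $f_\gamma$ be an even density on $\mathbb R$ which is nonincreasing on $[0,\infty)$, with characteristic function $\chi_\gamma$. We call the family *admissible* if $\chi_\gamma(t)$ is continuous on $I\times(0,\infty)$ and

$$\chi_\gamma(t)=(C_\gamma+o(1))\,t^\gamma e^{-t},\qquad t\to\infty,\tag{2}$$

uniformly in $\gamma$, with $C_\gamma>0$ continuous. We call $\gamma$ the *index* of $f_\gamma$, and consider mixtures

$$g(x)=\sum_{h=1}^K\frac{\pi_h}{b_h}f_{\gamma_h}\Big(\frac{x-\mu_h}{b_h}\Big),\qquad \pi_h,b_h>0 .$$

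These are real analytic by (2), so all their local maxima are strict. Normalizing the weights does not affect the modes, and we omit it.

Set $\gamma^*=\max I$ and $J=\gamma^*-I\subset[0,\infty)$. A *block* of size $n$ and angle $\omega$ is a function

$$E(s)=\sum_{h=1}^n w_h\,e^{-i\kappa_h\omega}\,s^{-\kappa_h}e^{\lambda_hs},\qquad w_h>0,\quad\lambda_h\in\mathbb C,\quad\kappa_h\in J,\tag{3}$$

defined near $s=1$. Its *free parameters* are the $w_h$, the $\lambda_h$, and those $\kappa_h$ which lie in the interior of $J$. The angle is not free. The block is *regular of order* $d\ge2$ if $E$ has a zero of multiplicity exactly $d-1$ at $s=1$, and the real differential of

$$\text{free parameters}\ \longmapsto\ \big(E(1),E'(1),\dots,E^{(d-2)}(1)\big)\in\mathbb C^{d-1}$$

is onto.

**Theorem 2.1.** *Consider an admissible family for which there is a regular block of size $n$, order $d$ and angle $\omega_0>0$. Let $\varepsilon>0$. Then*

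*1. For all large $M$ there is a mixture with at least $M$ modes and at most $(n/d+\varepsilon)M$ components.*

*2. If $I$ is finite and $n_\gamma$ terms of the block have $\kappa_h=\gamma^*-\gamma$, the mixture can be chosen with at most $(n_\gamma/d+\varepsilon)M$ components of index $\gamma$, for each $\gamma\in I$.*

The angle in the theorem is arbitrary. Terms with different exponents in (3) may therefore have opposite signs, although all weights of the mixture are positive.

We prepare the proof by two lemmas. The first turns zeros of the characteristic function into modes. Periodization was used to produce modes of normal mixtures by Kashyap and Krishnapur (2020).

**Lemma 2.2.** *If the characteristic function of a mixture $g$ vanishes at $1,\dots,k$, then $\sum_{l=1}^Tg(x-2\pi l)$ has at least $(k+1)T-O(1)$ modes as $T\to\infty$.*

*Proof.* By monotonicity of the $f_\gamma$, the series $F(x)=\sum_{l\in\mathbb Z}g(x-2\pi l)$ converges locally uniformly. Its Fourier coefficients of orders $1,\dots,k$ vanish. By Dirichlet's approximation theorem there are arbitrarily large integers $k'$ with $\cos(k'\mu_h)>0$ for all $h$, so (2) shows that $F$ is not constant.

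By the Sturm–Hurwitz theorem, a nonzero continuous periodic function orthogonal to all trigonometric polynomials of degree at most $k$ changes sign at least $2k+2$ times per period. Thus there are $x_1<\dots<x_{2k+2}<x_1+2\pi$ at which $F$ is alternately above and below its mean. The finite sum satisfies the same inequalities at $x_r+2\pi l$ for $C\le l\le T-C$, where $C$ does not depend on $T$. ∎

The second lemma supplies the angle. It is a variant, for the argument in place of the modulus, of the construction of conformal maps in Duren, Shapiro and Shields (1966). For the use of covering maps, compare Aleksandrov et al. (1999). We write $dA$ for area measure.

**Lemma 2.3.** *Let $\omega_0>0$ and $0<\varepsilon<1$. There are $\beta\in(0,\varepsilon)$ and a smooth function $q\ge0$, supported in a finite union $X$ of disjoint closed squares in $\mathbb C\setminus\{0\}$, such that $1-\varepsilon<\int q\,dA<1$ and*

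$$G(z)=\frac\beta z+\int\frac{q(\xi)}{z-\xi}\,dA(\xi)$$

*has the following properties.*

*a. The function $zG(z)$ extends continuously to the Riemann sphere without zeros.*

*b. Its continuous argument $\omega(z)$, normalized by $\omega(\infty)=0$, satisfies $\int_{\{|\omega-\omega_0|\ge\varepsilon\}}q\,dA<\varepsilon$.*

*c. For each square $S$ of $X$ and each $z\in S$, $\ \int_S q(\xi)\,|G(\xi)|^{-1}|z-\xi|^{-1}dA(\xi)\le1/4$.*

*Proof.* Let $\Omega$ be the half-plane $\{\operatorname{Im}w>-\omega_0\}$ with a fine square lattice removed, translated so as to avoid $0$. Let $h$ be a universal covering map from the unit disc onto $\Omega$ with $h(0)=0$. Since $\Omega$ contains only small discs, Bloch's theorem gives $(1-|v|^2)|h'(v)|\le1$ if the lattice is fine enough.

As $h$ maps into a half-plane, it has radial limits almost everywhere. By the Riesz uniqueness theorem, any single value, including $\infty$, is a limit only on a null set. No limit lies in $\Omega$, because $h$ is a covering. Hence $\operatorname{Im}h$ has radial limit $-\omega_0$ almost everywhere. Choose $r<1$ such that $|\operatorname{Im}h(rv)+\omega_0|<\varepsilon/4$ on a proportion greater than $1-\varepsilon/4$ of the unit circle, and set

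$$\Phi(v)=\int_0^v\exp h(r\zeta^k)\,d\zeta .$$

Becker's (1972) criterion states that a locally univalent function $\phi$ on the unit disc is univalent if $(1-|v|^2)|v\phi''(v)/\phi'(v)|\le1$. By the Schwarz–Pick lemma it applies to $\Phi(r^{-1/k}v)$. So $\Phi$ is univalent near the closed unit disc, on which $\Phi(v)/v\to1$ uniformly as $k\to\infty$. Fix $k$ so that $|\arg(\Phi(v)/v)|<\varepsilon/4$ there.

The map $z=1/\Phi(v)$ takes the disc onto the exterior of an analytic Jordan curve $\mathcal C$ surrounding $0$. For $u_1(z)=-\log|v|$ we have

$$z\,(\partial_x-i\partial_y)u_1=\frac{\Phi(v)}{v\Phi'(v)}.\tag{4}$$

The continuous argument of (4) which vanishes at $z=\infty$ is $\arg(\Phi(v)/v)-\operatorname{Im}h(rv^k)$. For some $\delta_1>0$, it is within $3\varepsilon/4$ of $\omega_0$ on a proportion greater than $1-\varepsilon/4$ of each circle $|v|=e^{-\tau}$, $0\le\tau\le2\delta_1$.

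Let $-u_2$ be the Green function of the interior of $\mathcal C$ with pole $0$. Both $u_1$ and $u_2$ are free of critical points, extend harmonically across $\mathcal C$, and vanish on $\mathcal C$ with positive outward derivative. Put $a=\varepsilon/4$, and choose $0<\beta<a$ so that $au_1-\beta u_2$ also has positive outward derivative on $\mathcal C$. Let $\psi$ be smooth and convex with $\psi(t)=\max(t,0)$ for $|t|\ge\delta_2$. On a thin collar of $\mathcal C$ set

$$u_0=\beta u_2+\psi(au_1-\beta u_2).$$

For small $\delta_2$ this extends smoothly by $\beta u_2$ inside and by $au_1$ outside. On the collar its gradient is a convex combination of two nonzero vectors with nearly the same direction. Now add $(1-a)\psi(u_1-\delta_1)$ in the exterior, taking $\delta_2$ so small that $u_0=au_1$ wherever this term is nonzero.

The resulting function $\tilde u$ is subharmonic, has no critical points, and equals $\log|z|+O(1)$ at infinity. Its Riesz measure consists of an atom $\beta$ at $0$ and a smooth, compactly supported density $\tilde q$ of mass $1-\beta$ which vanishes near $0$. By Liouville's theorem, $\tilde G=(\partial_x-i\partial_y)\tilde u$ is given by the formula in the lemma, with $\tilde q$ in place of $q$. Mass $1-a$ comes from the added term. This part is rotation invariant in $v$ and lies where $z\tilde G$ is a positive multiple of (4). So a. holds for $\tilde G$, and its argument is within $3\varepsilon/4$ of $\omega_0$ outside a set of mass at most $\varepsilon/2$.

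Finally, take a fine square grid, shrink its squares slightly, and multiply $\tilde q$ by a smooth cutoff supported in the shrunken squares. The removed density is bounded and has arbitrarily small mass, so $z(G-\tilde G)$ is uniformly small. This preserves a. and gives b. The integral in c. is at most a fixed constant times the mesh of the grid. ∎

We next attach a linear functional to each point $z\ne0$. Let $u(z)=\beta\log|z|+\int q(\xi)\log|z-\xi|\,dA(\xi)$, so that $G=(\partial_x-i\partial_y)u$. Solve $\dot z=-1/G(z)$ with $z(0)=z$. Then $u(z(\tau))=u(z)-\tau$, so the solution exists for all $\tau\ge0$ and tends to $0$. Write

$$z(\tau)=ze^{-t(\tau)},\qquad t(0)=0,\qquad \dot t(\tau)=\frac1{z(\tau)G(z(\tau))}.$$

Since $u$ decreases strictly, $t(\tau)\ne0$ for $\tau>0$. Thus $t(\tau)/\tau$ is continuous and nonzero on $(\mathbb C\setminus\{0\})\times[0,\infty]$, with value $1/\beta$ at $\tau=\infty$. Take its continuous argument which vanishes there.

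At $\tau=0$ this argument equals $-\omega(z)$ up to a constant multiple of $2\pi$. For large $|z|$ we have $|z(\tau)|<|z|$, that is $\operatorname{Re}t(\tau)>0$, for all $\tau>0$. So the multiple is zero, and

$$\arg t(0+)=-\omega(z).\tag{5}$$

Let $Q$ be holomorphic on a disc containing the closure of the path, with $Q(0)=0$. Define $B_{0,z}(Q)=Q(z)$ and

$$B_{\kappa,z}(Q)=\frac1{\Gamma(\kappa)}\int_0^\infty Q(z(\tau))\,t(\tau)^{\kappa-1}\,\dot t(\tau)\,d\tau,\qquad\kappa>0 .$$

Cauchy's theorem on the Riemann surface of $\log t$ moves the path to the positive axis and gives

$$B_{\kappa,z}(\zeta\mapsto\zeta^k)=k^{-\kappa}z^k,\qquad k\ge1.\tag{6}$$

*Proof of Theorem 2.1.* By (2), the numbers (6) are the normalized limits of the characteristic function of a very wide component. We place many small copies of the block in the plane so that these numbers cancel, and then apply Lemma 2.2.

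*Step 1: local parameters.* Multiplying $E$ by $e^{cs}$, $c\in\mathbb C$, shifts all $\lambda_h$ and preserves regularity. It replaces $E^{(d)}(1)$ by $e^c\big(E^{(d)}(1)+dcE^{(d-1)}(1)\big)$. We may thus assume $E^{(d)}(1)=0$, and the differential of $(E(1),\dots,E^{(d-2)}(1),E^{(d)}(1))$ is then onto $\mathbb C^d$. Put $E^*=E^{(d-1)}(1)$.

By the implicit function theorem there is $\delta\in(0,1)$ with the following property. For $y\in\mathbb C^{d-1}$ with $\max_r|y_r|\le\delta$ and for $|\omega-\omega_0|\le\delta$, the free parameters can be chosen continuously in $(y,\omega)$ so that the block with angle $\omega$ satisfies

$$E^{(r)}(1)=y_r\quad(0\le r\le d-2),\qquad \big|E^{(d-1)}(1)/E^*-1\big|\le\tfrac1{10},\qquad E^{(d)}(1)=0.\tag{7}$$

Each $\kappa_h$ is either identically zero or stays in a compact subset of $(0,\infty)$. The one-term block $E\equiv1$ satisfies (7) with $d=1$, $E^*=1$ and no parameter $y$.

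*Step 2: centres.* Apply Lemma 2.3 with $\varepsilon<\delta$. For large $m$ we choose points $\xi_j\in X$ and orders $d_j$, where $d_j=d$ if $|\omega(\xi_j)-\omega_0|<\varepsilon$ and $d_j=1$ otherwise. We require that

- the points are separated by a constant times $m^{-1/2}$,
- $m^{-1}\sum_jd_j\delta_{\xi_j}\to q\,dA$ weakly,
- at most $\varepsilon m$ points have $d_j=1$.

To obtain them, take a square lattice with $Cm$ points per unit area, $C>\max q$, and keep each point independently with probability $q(\xi_j)/(Cd_j)$. The law of large numbers and Lemma 2.3 b. give suitable realizations.

From now on, $O$ and $o$ refer to $m\to\infty$ and are uniform in all indices and parameters. Separation gives

$$\sum_{l\ne j}\frac1{m|\xi_j-\xi_l|}=O(1),\qquad\sum_{l\ne j}\frac1{m|\xi_j-\xi_l|^2}=O(\log m).\tag{8}$$

Points within distance $r$ contribute $O(r)$ to the first sum. Hence weak convergence also yields uniform convergence of sums with kernels of size $O(1/|z-\xi|)$, provided that the singular term is omitted or the kernel is truncated at distance $m^{-1/2}$. We use this below without further comment.

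Put $G_j=G(\xi_j)$, $k_0=\lfloor\beta m\rfloor$ and $\Delta=\sum_jd_j$. Fix a closed disc $U$ about $0$ whose interior contains all paths $z(\tau)$ starting near $X$.

*Step 3: phases.* For $x=(x_j)$ with $x_j\in[-8,8]$, move the centres to

$$c_j=\xi_j+\frac{ix_j}{mG_j}.$$

We introduce a polynomial of bounded degree which cancels the long-range effect of these moves. For $z,\xi\in X$, let $H(z,\xi)=1/(z-\xi)$ if the two points lie in different squares, and $H(z,\xi)=0$ otherwise. By Runge's theorem and uniform continuity, $H$ is approximated uniformly by kernels $\tilde H$ for which $\tilde H(\cdot,\xi)$ ranges over finitely many polynomials. Set

$$h_x(z)=\sum_l\frac{id_lx_l}{mG_l}\tilde H(z,\xi_l),\qquad N(z)=\big(1-h_x(z)/n_1\big)^{n_1}.$$

The coefficients of $h_x$ are bounded uniformly in $m$ and $x$. So we can fix $\tilde H$, and then $n_1$, such that $\log N$ is holomorphic and uniformly bounded on $U$ and, for large $m$,

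$$\Big|\log N(c_j)+\sum_l\frac{id_lx_l}{mG_l}H(\xi_j,\xi_l)\Big|\le1.\tag{9}$$

The polynomial $N$ depends continuously on $x$, and its degree is at most a constant $n_0$. Define

$$W_j(z)=\frac{z^{k_0+1}}{N(z)}\prod_{l\ne j}(z-c_l)^{d_l}.$$

By (8), the change of $\log W_j(c_j)$ from its value at $x=0$ is

$$\frac{ix_j}{mG_j}\Big(\frac{k_0+1}{\xi_j}+\sum_{l\ne j}\frac{d_l}{\xi_j-\xi_l}\Big)-\sum_{l\ne j}\frac{id_lx_l}{mG_l(\xi_j-\xi_l)}-\log N(c_j)+o(1).$$

The first term is $ix_j+o(1)$. In the second, points in the square of $\xi_j$ contribute at most $2+o(1)$ in modulus, by Lemma 2.3 c. The remaining terms are controlled by (9).

Let $E_j^*=E^*$ if $d_j=d$, and $E_j^*=1$ otherwise. Let $\theta_j(x)$ be a continuous argument of $W_j(c_j)G_j^{1-d_j}E_j^*$ with $|\theta_j(0)|\le\pi$. We have shown that

$$|\theta_j(x)-x_j|\le\pi+3+o(1)\le7.\tag{10}$$

*Step 4: placing the blocks.* Let $\mathcal X$ be the compact convex set of all $(x_j,\rho_j,y_j)_j$ with $x_j\in[-8,8]$, $\rho_j\in[-1,1]$ and $y_j$ as in Step 1. Let $E_j$ be the block (7) with parameter $y_j$ and angle $\omega(\xi_j)$ if $d_j=d$, and $E_j\equiv1$ otherwise. Denote its parameters by $w_{jh},\lambda_{jh},\kappa_{jh}$. Set $p_j=m\xi_jG_j$ and

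$$z_{jh}=c_je^{\lambda_{jh}/p_j},\qquad\Lambda_j=A_j\sum_hw_{jh}|p_j|^{\kappa_{jh}}B_{\kappa_{jh},z_{jh}},\qquad\Lambda=\sum_j\Lambda_j,$$

where $A_j>0$ is determined by

$$a_j:=A_jW_j(c_j)(mG_j)^{1-d_j}E_j^*=e^{\rho_j+i\theta_j(x)}.$$

Consider the test functions

$$T_{j,r}(z)=(mG_j)^{1-d_j}\,W_j(z)\,\big(mG_j(z-c_j)\big)^r .$$

We claim that

$$\Lambda(T_{j,r})=\frac{a_j}{E_j^*}\big(E_j^{(r)}(1)+o(1)\big),\qquad0\le r\le d_j-1.\tag{11}$$

First we discard the part $\tau\ge m^{-3/4}$ of every path. Let

$$V(z)=(k_0+1)\log|z|+\sum_l\frac{d_l}2\log\big(|z-c_l|^2+1/m\big).$$

Then $|T_{j,r}|=O(m^{d/2}e^V)$ on $U$ for $0\le r\le d_j$. Also, $m^{-1}z(\partial_x-i\partial_y)V\to zG$ uniformly on $U$. Hence $V(z(\tau))\le V(z(0))-m\tau/2$ along each path, and by (8), $V(z_{lh})\le\log|W_l(c_l)|+O(\log m)$. Moreover $A_l|W_l(c_l)|=O(m^{d-1})$, and $|t(\tau)|/\tau$ and $|\dot t|$ are bounded above and below. The discarded parts therefore contribute $m^{O(1)}\exp(-m^{1/4}/2)$ in total.

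The remaining part of the path from $z_{jh}$ lies within $O(m^{-3/4})$ of $c_j$, where $W_j'/W_j=m(G_j+o(1))$. Put $\sigma=m\tau$ and $\lambda=\lambda_{jh}$. Then

$$\frac{W_j(z(\tau))}{W_j(c_j)}=e^{\lambda-\sigma+o(1+\sigma)},\qquad mG_j(z(\tau)-c_j)=\lambda-\sigma+o(1+\sigma).$$

By (5),

$$t^{\kappa-1}\,dt=(1+o(1))\,|p_j|^{-\kappa}e^{-i\kappa\omega(\xi_j)}\sigma^{\kappa-1}\,d\sigma.$$

Since

$$\frac1{\Gamma(\kappa)}\int_0^\infty(\lambda-\sigma)^re^{\lambda-\sigma}\sigma^{\kappa-1}d\sigma=\partial_s^r\big(s^{-\kappa}e^{\lambda s}\big)\Big|_{s=1},$$

dominated convergence gives (11) with $\Lambda_j$ in place of $\Lambda$. Terms with $\kappa=0$ are point evaluations and obey the same formula. The computation is also valid for $r=d_j$, and it is unchanged if the integrand is multiplied by a factor $1+o(1)$.

For $l\ne j$ and $r<d_j$ we have

$$T_{j,r}(z)=T_{l,d_l}(z)\,\frac{G_j}{G_l}\,\big(mG_j(z-c_j)\big)^{r-d_j}.$$

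Within $O(m^{-3/4})$ of $c_l$, the last factor is $1+o(1)$ times a constant of size $O\big(1/(m|\xi_j-\xi_l|)\big)$. As $E_l^{(d_l)}(1)=0$, it follows that $\Lambda_l(T_{j,r})=o\big(1/(m|\xi_j-\xi_l|)\big)$. Summing with (8) proves (11).

*Step 5: the mixture.* Fix a large $m$ and put $k_1=k_0+\Delta-1-n_0$. For each term $vB_{\kappa,z}$ of $\Lambda$, where $v>0$, take a component with

$$\gamma=\gamma^*-\kappa,\qquad\mu=\arg z,\qquad b=L-\log|z|,\qquad\text{weight }\ v/(C_\gamma L^\gamma).$$

By (2) and (6), the characteristic function of their sum at an integer $1\le k\le k_1$ is

$$F_k=k^{\gamma^*}e^{-kL}\big(\Lambda(z^k)+\eta_k\big).$$

Here $\eta_k$ is continuous on $\mathcal X$ and tends to $0$ uniformly as $L\to\infty$.

Having fixed $L$, we remove $F_1,\dots,F_{k_0}$ with $R=2k_0+1$ further components. They have index $\gamma^*$, a common scale $b$, and locations $2\pi l/R$, $1\le l\le R$. With $\chi=\chi_{\gamma^*}$ and a constant $C>2\sup_{\mathcal X}\sum_{k\le k_0}|F_k|$, their weights are

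$$\frac1R\Big(\frac C{\chi(k_0b)}-2\operatorname{Re}\sum_{k=1}^{k_0}\frac{F_ke^{-2\pi ikl/R}}{\chi(kb)}\Big).$$

By (2) these are positive for large $b$. The new components contribute exactly $-F_k$ for $1\le k\le k_0$. For $k>k_0$ they contribute at most $C\chi(kb)/\chi(k_0b)$ in modulus, which tends to $0$ as $b\to\infty$. We absorb this contribution into $\eta_k$.

Write $[z^k]Q$ for the Taylor coefficients of $Q$ at $0$, and set

$$\tilde\Lambda(Q)=\Lambda(Q)+\sum_{k_0<k\le k_1}\eta_k\,[z^k]Q .$$

The characteristic function of the full mixture at $k\in(k_0,k_1]$ is then a multiple of $\tilde\Lambda(z^k)$. Choose $L$, and then $b$, so large that $|(\tilde\Lambda-\Lambda)(T_{j,r})|\le1/m$ on $\mathcal X$ for all $j$ and $r<d_j$. Thus (11) holds for $\tilde\Lambda$.

Put $Y_{j,r}=E_j^*\tilde\Lambda(T_{j,r})/a_j$ and $\ell_j=\log(Y_{j,d_j-1}/E_j^*)$, using the principal branch. By (7) and (11), $|\ell_j|\le1/2$, and $|Y_{j,r}-y_{j,r}|\le\delta$ for $r\le d_j-2$. Together with (10), this shows that

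$$x_j\mapsto x_j-\theta_j(x)-\operatorname{Im}\ell_j,\qquad\rho_j\mapsto-\operatorname{Re}\ell_j,\qquad y_{j,r}\mapsto y_{j,r}-Y_{j,r}$$

maps $\mathcal X$ continuously into itself. By Brouwer's theorem it has a fixed point. There,

$$\tilde\Lambda(T_{j,r})=0\quad(r\le d_j-2),\qquad\tilde\Lambda(T_{j,d_j-1})=a_je^{\ell_j}=1 .$$

The polynomials $(z-c_j)^r\prod_{l\ne j}(z-c_l)^{d_l}$, $r<d_j$, form a basis of the polynomials of degree less than $\Delta$. They are monic, and have degree $\Delta-1$ exactly when $r=d_j-1$. Hence

$$\tilde\Lambda\big(z^{k_0+1}P/N\big)=[z^{\Delta-1}]P,\qquad\deg P<\Delta .$$

Taking $P=z^{k-k_0-1}N$ gives $\tilde\Lambda(z^k)=0$ for $k_0<k\le k_1$. So the characteristic function of the mixture vanishes at $1,\dots,k_1$.

For large $m$ we have $k_1\ge(1-\varepsilon)m$. The mixture consists of at most $m/d$ copies of the block and at most $3\varepsilon m+1$ other components. As $\varepsilon$ is arbitrary, both assertions follow from Lemma 2.2. ∎

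## 3 Modes of mixtures of $t$ distributions

The $t$ density with $\nu\in(0,\infty)$ degrees of freedom, scaled to be proportional to $(1+x^2)^{-(\nu+1)/2}$, has characteristic function

$$2^{1-\nu/2}\,\Gamma(\nu/2)^{-1}\,t^{\nu/2}\,\mathrm K_{\nu/2}(t),\qquad t>0 .$$

The modified Bessel function satisfies $\mathrm K_{\nu/2}(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$, locally uniformly in $\nu$. Thus $t$ densities form admissible families with index $\gamma=(\nu-1)/2$. It remains to find regular blocks.

**Lemma 3.1.** *If $I$ is an interval of positive length, then for every $n\ge1$ there is a regular block of size $n+1$, order $2n+1$ and positive angle.*

*Proof.* Choose $\kappa$ such that $\kappa$ and $2\kappa$ are interior points of $J$, and set $\omega=\pi/\kappa$. Let $t_h$ and $v_h>0$, $1\le h\le n$, be the nodes and weights of Gaussian quadrature for the density $t^{\kappa-1}e^{-t}/\Gamma(\kappa)$. The rule is exact up to degree $2n-1$, but not in degree $2n$ (Szegő 1975). The mean of $e^{-t(s-1)}$ under this density is $s^{-\kappa}$. Therefore

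$$E(s)=s^{-2\kappa}-s^{-\kappa}\sum_{h=1}^nv_he^{-t_h(s-1)}$$

has a zero of multiplicity exactly $2n$ at $1$. It has the form (3), because $e^{-i\kappa\omega}=-1$.

Put $\phi_h=s^{-\kappa}e^{-t_hs}$. The derivatives of $E$ with respect to $w_h$, $\operatorname{Re}\lambda_h$, $\operatorname{Im}\lambda_h$ and $\kappa_h$ are nonzero real multiples of

$$\phi_h,\qquad s\phi_h,\qquad is\phi_h,\qquad(i\omega+\log s)\phi_h .$$

The jets of order $2n-1$ at $1$ of the $\phi_h$ and $s\phi_h$ form a basis of $\mathbb R^{2n}$, by the confluent Vandermonde determinant. So the first two types span $\mathbb R^{2n}$, and so do the imaginary parts of the last two. The differential is onto $\mathbb C^{2n}$. ∎

With only two indices, the exponents cannot be used to adjust phases. We use the interaction between widely separated pairs of terms instead.

**Lemma 3.2.** *If $J=\{0,\kappa\}$ with $\kappa>0$, then for every $n\ge1$ there is a regular block of order $3n+1$ and positive angle, with $n+1$ terms of exponent $0$ and $n$ terms of exponent $\kappa$.*

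*Proof.* Put $d_0=1$, $d_1=\dots=d_n=3$ and $\zeta_0=0$. For distinct $\zeta_0,\dots,\zeta_n$ let

$$S_j(\zeta)=\sum_{l\ne j}\frac{d_l}{\zeta_j-\zeta_l}.$$

As in Stieltjes' description of the Laguerre zeros (Szegő 1975), let $0<x_1<\dots<x_n$ maximize

$$\sum_{j=1}^n(\log x_j-x_j)+3\sum_{1\le j<l\le n}\log(x_l-x_j).$$

Put $x_0=0$ and $\zeta_j^0=e^{i\pi/4}x_j$. Stationarity gives $S_j(\zeta^0)=e^{-i\pi/4}$ for $j\ge1$. At $\zeta^0$, the $n\times n$ matrix $(\partial\operatorname{Im}S_j/\partial\operatorname{Re}\zeta_l)$ has diagonal entries $\sum_{l\ne j}d_l(x_j-x_l)^{-2}$ and off-diagonal entries $-3(x_j-x_l)^{-2}$. The term $l=0$ makes it strictly diagonally dominant, hence invertible.

For $\zeta$ near $\zeta^0$ and small $\eta>0$, write $v=s-1$ and consider

$$E=\sum_{j=0}^na_je^{\zeta_jv/\eta}F_j(v),\qquad F_0=1,\qquad F_j(v)=e^{(\alpha_j-\kappa)v}-e^{r_j}(1+v)^{-\kappa}\quad(j\ge1),$$

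with complex $a_j,\alpha_j,r_j$. We first produce the zero, and then make the weights positive.

Let $P(\lambda)=\prod_j(\lambda-\zeta_j/\eta)^{d_j}$ and $\partial=d/dv$. The conditions $E^{(r)}(1)=\delta_{r,3n}$, $0\le r\le3n$, are equivalent to

$$\frac{P(\partial)}{(\partial-\zeta_j/\eta)^k}\,E\,\Big|_{v=0}=\delta_{k,1},\qquad0\le j\le n,\quad1\le k\le d_j .$$

Set

$$b_j=a_j\prod_{l\ne j}\Big(\frac{\zeta_j-\zeta_l}\eta\Big)^{d_l},\qquad R_j=\prod_{l\ne j}\Big(1+\frac{\eta\,\partial}{\zeta_j-\zeta_l}\Big)^{d_l}=1+\eta S_j\partial+O(\eta^2).$$

The conditions become

$$b_jR_j\partial^{d_j-k}F_j(0)+\eta^k\sum_{l\ne j}b_l\,\frac{R_l\,\partial^{d_l}}{(\zeta_l-\zeta_j+\eta\partial)^k}\,F_l(0)=\delta_{k,1}.\tag{12}$$

Each quotient is a polynomial in $\partial$, and (12) is holomorphic in all variables, including at $\eta=0$. There it reads $b_0=1$ and, for $j\ge1$,

$$b_j(1-e^{r_j})=0,\qquad b_j(\alpha_j-\kappa+\kappa e^{r_j})=0,\qquad b_j\big((\alpha_j-\kappa)^2-\kappa(\kappa+1)e^{r_j}\big)=1 .$$

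The solution $r_j=\alpha_j=0$, $b_j=-1/\kappa$ has an invertible triangular Jacobian. So (12) determines $b,r,\alpha$ as holomorphic functions of $(\eta,\zeta)$ near $(0,\zeta^0)$. The equations for $k=3$ and $k=2$ give

$$r_j=O(\eta^2),\qquad\alpha_j=\eta\kappa S_j(\zeta)+O(\eta^2).\tag{13}$$

Now take $\omega=\pi/\kappa+\eta/\sqrt2$ and write $E$ in the form (3), for the moment with complex weights. The terms of exponent $0$ have weights $w_0=a_0$ and $w_j=a_je^{\kappa-\alpha_j-\zeta_j/\eta}$. Those of exponent $\kappa$ have weights

$$w_j'=w_j\exp\big(r_j+\alpha_j-\kappa+i\eta\kappa/\sqrt2\big).$$

Thus $w'_j/w_j>0$ provided that

$$\operatorname{Im}\frac{r_j+\alpha_j}{\eta\kappa}=-\frac1{\sqrt2},\qquad1\le j\le n.\tag{14}$$

By (13), the left side extends smoothly to $\eta=0$ with value $\operatorname{Im}S_j(\zeta)$. By the choice of $\zeta^0$, (14) determines $\operatorname{Re}\zeta$ as a smooth function of $(\eta,\operatorname{Im}\zeta)$.

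After this substitution,

$$\eta\arg(w_j/w_0)=-\operatorname{Im}\zeta_j+O(\eta),\qquad1\le j\le n,$$

in the $C^1$ norm with respect to $\operatorname{Im}\zeta$. For small $\eta$ this map is a local diffeomorphism whose image contains a ball of fixed radius, and hence a point of $2\pi\eta\mathbb Z^n$. At the corresponding parameters all $2n+1$ weights have the same argument. Dividing $E$ by the common phase gives a block with a zero of multiplicity exactly $3n$.

Each of the three systems we solved had an invertible Jacobian. So for fixed $\eta$, the values $E(1),\dots,E^{(3n)}(1)$ and the $2n$ relative phases of the weights are local coordinates on the space of $(b,r,\alpha,\zeta)$. Keeping the relative phases fixed, we can vary $E(1),\dots,E^{(3n-1)}(1)$ freely. Division by the common phase does not affect surjectivity of the differential, since these values vanish at our point. The block is therefore regular. ∎

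For a nonempty set $\mathcal N\subset(0,\infty)$, let $M_{\mathcal N}(K)$ be the supremum of the number of modes of univariate $K$-component $t$ mixtures with degrees of freedom in $\mathcal N$. For fixed $\nu_1<\nu_2$, let $M(K_1,K_2)$ be the corresponding supremum when exactly $K_j$ components have $\nu_j$ degrees of freedom. Weights, locations and scales are unrestricted.

**Theorem 3.3.** *1. For any $0<\nu_1<\nu_2<\infty$, as $\min(K_1,K_2)\to\infty$,*

$$M(K_1,K_2)\ge K_1+K_2+(1-o(1))\min(K_1,K_2).$$

*In particular, $M_{\{\nu_1,\nu_2\}}(K)\ge(3/2-o(1))K$.*

*2. If $\nu_2=\nu_1+2$, then $M(K_1,K_2)\le K_1+2K_2$. Hence, for $K_1\ge K_2\to\infty$,*

$$M(K_1,K_2)=K_1+2K_2-o(K_2).$$

*3. If $\mathcal N$ contains an interval of positive length, then $M_{\mathcal N}(K)\ge(2-o(1))K$.*

*4. We have $M_{\mathcal N}(K)\le K$ for all $K$ if and only if $\mathcal N$ is a single point.*

*Proof.* A further component of any prescribed kind, placed far enough away, adds at least one mode. Indeed, strict local maxima survive small uniform perturbations.

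1. Let $\varepsilon>0$, and apply Theorem 2.1 to the block of Lemma 3.2 with $\kappa=(\nu_2-\nu_1)/2$ and $n$ large. For all large $M$ there is a mixture with at least $M$ modes and at most $(1/3+\varepsilon)M$ components of each kind. Put $K^*=\min(K_1,K_2)$ and $M=\lfloor K^*/(1/3+\varepsilon)\rfloor$. Adding the missing components gives at least $M+K_1+K_2-2K^*$ modes. As $\varepsilon$ is arbitrary, the assertion follows.

2. Let $\alpha=(\nu_1+1)/2$ and $Q=(x-\mu)^2+b^2$. Then

$$Q^{-\alpha-1}=\lim_{\eta\downarrow0}\frac{Q^{-\alpha}-(Q+\eta)^{-\alpha}}{\alpha\eta}$$

uniformly in $x$. So the mixture is a uniform limit of functions (1) with $K_1+2K_2$ terms. If it has $M$ modes, close approximants have at least $M$ local maxima and $M-1$ minima between them. The theorem of Duan and Oliveira gives $2M-1\le2(K_1+2K_2)-1$. The lower bound is part 1.

3. Apply Theorem 2.1 to the block of Lemma 3.1, let $n$ be large, and add components as before.

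4. One direction is the theorem of Duan and Oliveira, and the other follows from part 1. ∎

**Corollary 3.4.** *Theorem 3.3 holds in every dimension $D$ for $t$ mixtures with proportional dispersion matrices and collinear centres.*

*Proof.* After an affine map, the components are spherical and centred on a coordinate axis. The density decreases strictly with the distance from this axis, so its modes are those of its restriction to the axis. Up to a constant, these restrictions are exactly the univariate $t$ mixtures with all degrees of freedom increased by $D-1$. ∎

## 4 Illustrations and applications

### Illustrations

1. The simplest cancellation is

$$e^{-\kappa(s-1)}-s^{-\kappa}=-\tfrac\kappa2(s-1)^2+O\big((s-1)^3\big).$$

Two terms give a double zero, which corresponds to three modes for two components. The minus sign requires an angle of at least $\pi/\kappa$, so the curve in Lemma 2.3 must wind more as the degrees of freedom approach each other. If all exponents are equal, a block is $s^{-\kappa}$ times a sum of $n$ exponentials. Its zeros then have multiplicity at most $n-1$, and Theorem 2.1 gives no excess.

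2. The constants $3/2$ and $2$ are the best which Theorem 2.1 can give. A block has $3n$ free real parameters if $I$ is finite, and at most $4n$ otherwise. Scaling the weights and shifting the $\lambda_h$ give three directions in the kernel of the differential. Hence $2(d-1)\le3n-3$, respectively $2(d-1)\le4n-3$. This is a limit of the method and not an upper bound on the number of modes. Whether $M_{\mathcal N}(K)/K$ tends to these constants remains open.

3. Lemma 3.2 depends only on the indices. After rescaling, the logistic and hyperbolic secant densities have characteristic functions $t/\sinh t$ and $1/\cosh t$, with indices $1$ and $0$. So the lower bound in Theorem 3.3 1. also holds for mixtures of logistic and hyperbolic secant components, and for mixtures of logistic and Cauchy components.

### Statistical applications

1. Bounding the number of components.

For univariate $t$ mixtures with shared degrees of freedom, the number of modes is a lower bound for the number of components. By Theorem 3.3 4., this is not valid in general for any model which admits two different values. Restricting the degrees of freedom to a narrow range does not restore it.

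2. Merging components.

Merging rules based on modality are most natural when there are no more modes than components. Corollary 3.4 shows that proportional dispersion matrices and collinear centres do not guarantee this. Our construction uses many components and gives no lower bound on the depth of the extra modes. The smallest $K$ for which an excess occurs, and how pronounced it can be, are not determined here.
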